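\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Trading interaction order for memory in Maximum Entropy models of spike trains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the high-order terms in the canonical potential of a
spike-generating Markov chain can be replaced by pairwise terms with a longer
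memory, without hidden neurons. For two or more neurons, every strictly
positive stationary distribution of spike blocks of a given length is
reproduced exactly by a pairwise Maximum Entropy model, unless all firing rates
equal $1/2$ and the distribution is not symmetric under the exchange of spikes
and silences. This imitation has a cost in entropy. For a chain with positive
transition probabilities, the infimum of the relative entropy rates of pairwise
models with respect to the chain, over all finite ranges and all couplings, is
of the order of the square of the largest canonical coefficient of degree above
two. The constants depend on the number of neurons, the memory and the smallest
transition probability of the chain. Hence such a chain is a limit of pairwise
models in Ornstein's distance only if its canonical potential is pairwise. The
last two statements also hold for triplet models, with degree three in place of
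two.
\end{abstract}

\maketitle

Neurons in a network do not fire independently, and a recurring question is how
many spikes have to be considered at once to account for their joint activity.
The Maximum Entropy Principle (MaxEnt) \cite{jaynes} turns this question into a
hierarchy of models. The simplest ones contain pairwise interactions
\cite{schneidman,shlens}. Others add triplets and larger groups \cite{ganmor},
or interactions between spikes emitted at different times \cite{marre,vasquez}.
Cofr\'e and Cessac \cite{cc13,cc14} showed that a Markov chain with positive
transition probabilities has a single \textit{canonical} MaxEnt potential, with
a minimal number of terms, and computed its coefficients from periodic orbits.
Even simple neuro-mimetic models produce terms of high degree. They proposed to
use the size of the coefficients to understand when pairwise models succeed.

Their minimality statement concerns exact equality of two processes. It leaves
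room for a pairwise model, with a much longer memory and much larger couplings,
that has the same statistics over any window of interest, or that agrees with
the chain in nearly all time bins. Pairwise models are known to be universal
when hidden units are added \cite{leroux,cuevas}. Without hidden units they can
match prescribed pair correlations \cite{kuna}, and they fit higher-order
statistics well in small populations with low firing rates \cite{roudi} and, in
simulations, when the entropy is low \cite{merchan}. We know of no earlier work
determining which higher-order statistics they can produce when their memory is
left free.

This paper gives a construction and a lower bound. If only the probabilities of
blocks of a given length have to be reproduced, then for two or more neurons
degree two suffices, apart from one obstruction due to symmetry. If the entropy
rate has to be reproduced as well, even approximately, then no amount of memory
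lets a pairwise or triplet model make up for a canonical term of higher degree.
The construction uses periodic orbits of prime period. The lower bound rests on
an inequality between the entropy of a spin system and the singular values of
its couplings.

\medskip

We use the notation of \cite{cc13}. There are $N$ neurons, and
$\omega_k(t)\in\{0,1\}$ indicates whether neuron $k$ fires in bin
$t\in\mathbb{Z}$. A potential of range $R=D+1$ is a real function
$\cH=\sum_l h_l m_l$ of the block $\omega_0^D$, where the monomials $m_l$ are
products of distinct variables $\omega_k(t)$. Its degree is the largest number
of factors in a monomial with $h_l\neq0$. Let $\cM$ be the set of stationary
probabilities on spike trains. It is weakly compact, and the entropy rate $\cS$
is affine and upper semicontinuous on it. The Gibbs distribution of $\cH$ is
the unique maximizer in
\begin{equation}\label{var}
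\cP[\cH]=\max_{\nu\in\cM}\big(\cS[\nu]+\nu[\cH]\big).
\end{equation}
It is a Markov chain of memory $D$ with positive transition probabilities. Its
conditional law on a finite set of variables, given the others, is proportional
to $\exp\sum_t\cH(\omega_t^{t+D})$, where the sum runs over the windows that
meet the set. Its block probabilities and the free energy $\cP$ are analytic in
the $h_l$, and $\partial\cP/\partial h_l$ is the average of $m_l$
\cite{bowen,georgii}. We write $\cG_d$ for the set of Gibbs distributions of
all potentials of degree at most $d$, \textit{with any finite range and any
real coefficients}. Pairwise models form $\cG_2$ and triplet models form
$\cG_3$.

For $\nu\in\cM$, let $\nu_L$ be the distribution of a block of length $L$.
These distributions form a polytope $\cQ_L$, which is the set of nonnegative
points of an affine space of dimension $M=2^{NL}-2^{N(L-1)}$. Its vertices
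correspond to simple cycles of the de Bruijn graph, so they are the block
frequencies of periodic trains of period at most $2^{NL}$ (see e.g.\
\cite{goldstein}). We call \textit{flip} the map $\omega\mapsto1-\omega$, which
exchanges spikes and silences of all neurons.

\begin{theorem}\label{thm:imitate}
Let $N\ge2$ and $L\ge1$, and let $\mu\in\cM$ give positive probability to every
block of length $L$. There is $\nu\in\cG_2$ with $\nu_L=\mu_L$ if and only if
either
\begin{enumerate}
\item[(a)] some firing rate $\mu[\omega_k(0)]$ differs from $1/2$, or
\item[(b)] $\mu_L$ is flip invariant.
\end{enumerate}
The potential of $\nu$ can then be given a range at most $C\,2^{4NL}/\eps$,
where $C$ is an absolute constant and $\eps>0$ is any lower bound on the block
probabilities and, in case (a), on $\max_k|\mu[\omega_k(0)]-1/2|$. For Lebesgue
almost every $\mu_L\in\cQ_L$, a range at least $M/N^2$ is necessary.
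\end{theorem}

In particular $\cG_2$ is weakly dense in $\cM$ when $N\geq2$.

Now let $\mu$ be a stationary Markov chain of memory $D=R-1$ whose transition
probabilities are all at least $\kappa>0$, and let
$\phi(\omega_0^D)=\log P[\omega(D)\,|\,\omega_0^{D-1}]$. Its canonical
potential is obtained by expanding $\phi$ in monomials, dropping the constant,
and translating each monomial so that its last spike is at time $D$
\cite{cc13}. Let $\eta_d$ be the largest $|h_l|$ among the canonical monomials
of degree greater than $d$, with $\eta_d=0$ if there are none. We write $K$ for
the Kullback--Leibler divergence, and
\begin{equation}\label{rate}
\cK(\nu\|\mu)=\lim_{L\to\infty}\frac1L K(\nu_L\|\mu_L)=-\cS[\nu]-\nu[\phi].
\end{equation}

\begin{theorem}\label{thm:gap}
Let $d\in\{2,3\}$. There are constants $c_1,C_1>0$, depending only on $N$, $R$
and $\kappa$, such that every chain $\mu$ as above satisfies
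\begin{equation}\label{gap}
c_1\,\eta_d^2\;\le\;\inf_{\nu\in\cG_d}\cK(\nu\|\mu)\;\le\;C_1\,\eta_d^2 .
\end{equation}
The upper bound is achieved by deleting the canonical terms of degree above
$d$.
\end{theorem}

So the simplest truncation is optimal up to a constant factor among models of
all ranges. Recall that Ornstein's distance $\bar d(\nu,\mu)$ is the smallest
probability, over stationary couplings, that the two trains differ in a given
bin. Convergence in $\bar d$ implies weak convergence and convergence of the
entropy rates \cite{shields}. Since $\mu[\phi]=-\cS[\mu]$,
Eqs.~(\ref{rate}) and (\ref{gap}) give at once:

\begin{corollary}\label{cor:closed}
Let $d\in\{2,3\}$ and let $\mu$ be a chain as above. Every $\nu\in\cG_d$ with
$\nu_R=\mu_R$ has $\cS[\nu]\le\cS[\mu]-c_1\eta_d^2$. Moreover the following are
equivalent: $\eta_d=0$; $\mu$ is a $\bar d$-limit of elements of $\cG_d$; $\mu$
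is a weak limit of elements of $\cG_d$ whose entropy rates tend to $\cS[\mu]$.
\end{corollary}

The order of the arguments in (\ref{gap}) matters. To bound $\cK(\mu\|\nu)$
from below, it suffices to modify the known chain $\mu$ locally, raising its
entropy while keeping its low-order averages. Such a bound gives no control of
$\bar d$, because $\nu$ may assign huge energies to rare blocks. For
(\ref{gap}) it is the unknown model $\nu$ that has to be modified, and its
couplings may be strong enough to penalize every local change.

\medskip

We begin with Theorem~\ref{thm:imitate}. The plan is to build a pairwise
potential whose ground states are prescribed periodic orbits, and then to tune
their weights at low temperature. Which orbits can pairwise interactions single
out? Let $p$ be an odd prime and $\zeta$ a primitive $p$-th root of unity. For
a train $x$ of period $p$, put
$\hat x_k=\hat x_k(\zeta)=\sum_{t=0}^{p-1}x_k(t)\zeta^t\in\mathbb{Z}[\zeta]$.
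An integer sequence of period $p$ has a vanishing transform only if it is
constant. We call $x$ \textit{rigid} if every neuron has at least two spikes
and two silences per period, and $\hat x_1,\hat x_2$ generate the unit ideal of
$\mathbb{Z}[\zeta]$. The second condition is inexpensive.

\begin{lemma}\label{lem:flip}
If $x$ has odd prime period $p$ and $x_1$ is not constant, one can change one
bin per period of $x_2$ so that $\hat x_1,\hat x_2$ generate the unit ideal.
\end{lemma}

\begin{proof}
Let $a$ be the number of spikes of $x_1$ per period, so that $0<a<p$. The only
prime ideal containing $p$ is $(1-\zeta)$, and modulo this ideal
$\hat x_1\equiv a\not\equiv0$. Modulo any other nonzero prime ideal the $p$
powers of $\zeta$ are distinct, because their differences divide $p$. Such an
ideal therefore has norm at least $p$. By Parseval's identity, the squared
moduli of the $p-1$ conjugates of $\hat x_1$ add up to $a(p-a)\le p(p-1)$. By
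the inequality of arithmetic and geometric means, the norm of $\hat x_1$ is at
most $p^{(p-1)/2}$. Hence at most $(p-1)/2$ prime ideals contain $\hat x_1$.

The sequence $x_2$ takes the same value at $(p+1)/2$ or more times $t$ of a
period. Changing it at one of them gives $\hat x_2\pm\zeta^t$, with a sign that
does not depend on $t$. Each of the above ideals contains at most one of these
numbers, so one of the numbers lies in none of them.
\end{proof}

To recognize $x$ we use the relations $\hat x_1\hat y_k=\hat x_k\hat y_1$,
which are linear in $y$. They are borrowed from blind channel identification,
where they are called cross relations \cite{xu}. For a periodic train $y$, let
$\bar y_1$ be the firing rate of neuron $1$ and let
$v(y)=\bar y_1(1-\bar y_1)$.

\begin{lemma}\label{lem:rigid}
Let $x$ be rigid of period $p$. Let $y$ be a train of period $p$ such that
$y_1$ is not constant and $\hat x_1\hat y_k=\hat x_k\hat y_1$ for all $k$. Let
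$G$ be the average of $|\hat y_1(\zeta)/\hat x_1(\zeta)|^2$ over the primitive
$p$-th roots of unity. Then $v(y)\le G\,v(x)$. Equality holds if and only if
$y$ is a translate of $x$ or of $1-x$, and in that case $G=1$.
\end{lemma}

\begin{proof}
Translates of $x$ and $1-x$ clearly give $G=1$ and equality. In general, put
$g=\hat y_1/\hat x_1$. Both $g\hat x_1=\hat y_1$ and $g\hat x_2=\hat y_2$ lie
in $\mathbb{Z}[\zeta]$, hence so does $g$, by rigidity. Write
$g=\sum_{t=0}^{p-1}g_t\zeta^t$ with integers $g_t$. After adding a constant to
all $g_t$, we may assume that $s=\sum_tg_t$ lies in $[0,p-1]$. Let $a$ and $b$
count the spikes of $x_1$ and $y_1$ in a period. Reduction modulo $1-\zeta$
gives $b\equiv sa \pmod p$, so $s\ne0$. Flipping $x$ or $y$ changes the sign of
$g$ and does not affect the statement. We may therefore assume that
$2\le a<p/2$, and then that $s<p/2$. By Parseval's identity,
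\[
(p-1)G=p\sum_tg_t^2-s^2\ge s(p-s),
\]
with equality only if all $g_t\in\{0,1\}$.

If $s=1$, then $b=a$ and $G\ge1$, and equality forces $g=\zeta^t$ for some $t$.
Each $y_k$ then differs by a constant from $x_k$ translated by $t$. This
constant is zero because $x_k$ takes both values.

If $s\ge2$, the strict inequality follows from
$(p-1)\,b(p-b)<sa(p-s)(p-a)$, which we now check. When $sa<p$ we have $b=sa$,
and the right side exceeds the left by $sap(s-1)(a-1)>0$. When $sa>p$ the right
side is larger than $p^3/4$ and the left side is smaller.
\end{proof}

Orbits with different prime periods occupy different frequencies, so a single
potential can select many of them.

\begin{lemma}\label{lem:ground}
Let $x^1,\dots,x^J$ be rigid trains with distinct prime periods $p_j$, and let
$n=1+\sum_j(p_j-1)$. There are flip invariant pairwise potentials
$E,G_1,\dots,G_J$ of range at most $n+1$ with the following properties. On
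translates of $x^j$ and of $1-x^j$, one has $G_j=1$ and $G_i=0$ for $i\ne j$.
Every $\nu\in\cM$ has $\nu[E]\ge0$, with equality if and only if $\nu$ is
carried by the translates of the $x^j$ and $1-x^j$.

If the numbers $\bar x_1^j-1/2$ all have the same sign, there is also such an
$E$, no longer flip invariant, for which equality holds if and only if $\nu$ is
carried by the translates of the $x^j$ alone.
\end{lemma}

\begin{proof}
Constraints can be imposed one after the other. Indeed, let $E',E''$ be
potentials of range at most $n+1$. Suppose that $\nu[E']\ge0$ for all $\nu$,
and that $\nu[E'']\ge0$ whenever $\nu[E']=0$. Choose $\Lambda$ so large that
$\Lambda E'+E''$ has a positive average at every vertex of $\cQ_{n+1}$ where
$E'$ does. Then $\nu[\Lambda E'+E'']\ge0$, with equality exactly when
$\nu[E']=\nu[E'']=0$. We apply this successively to the potentials
$E_0,E_1,\dots$ below.

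Let $\sigma$ be the time shift and
$\Psi(z)=(z-1)\prod_j(1+z+\dots+z^{p_j-1})$. This polynomial has degree $n$ and
simple roots. Put
\[
E_0(\omega)=\sum_k\big[(\Psi(\sigma)\omega_k)(0)\big]^2 .
\]
Then $\nu[E_0]=0$ if and only if $\nu$ is carried by the space $\cV$ of real
sequences $y=(y_k)$ with $\Psi(\sigma)y_k=0$ for all $k$. Elements of $\cV$
decompose uniquely as $y_k=\bar y_k+\sum_jy_k^j$, where $\bar y_k$ is constant
and $y_k^j$ has period $p_j$ and mean zero. For $\zeta$ in the set $Z_j$ of
primitive $p_j$-th roots of unity, let $\hat y_k(\zeta)$ be the transform of
$y_k^j$. An element of $\cV$ is determined linearly by its values at times
$0,\dots,n-1$. Thus $\bar y_1$ and $\hat y_k(\zeta)$ are linear forms in these
values, and any real polynomial of degree two on $\cV$ defines a pairwise
potential of range $n$. In this way we define $u=\bar y_1-1/2$, $v=1/4-u^2$,
and
\[
G_j=\frac1{p_j-1}\sum_{\zeta\in Z_j}
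\left|\frac{\hat y_1(\zeta)}{\hat x^j_1(\zeta)}\right|^2,
\qquad
E_1=\sum_{j,k}\sum_{\zeta\in Z_j}
\big|\hat x_1^j(\zeta)\hat y_k(\zeta)-\hat x_k^j(\zeta)\hat y_1(\zeta)\big|^2 .
\]
The flip changes the sign of $u$, of $\hat y_k(\zeta)$ and of
$\Psi(\sigma)\omega_k$. So $E_0$, $E_1$, $v$ and the $G_j$ are flip invariant.
The $G_j$ have the stated values.

Let $y\in\cV$ be binary with $E_1(y)=0$. By the Chinese remainder theorem, the
residues of $t$ modulo the $p_j$ can be chosen independently. If two components
$y_1^j$ were nonzero, $y_1$ would therefore take at least three values.
Moreover $y_1^j=0$ implies $y_k^j=0$ for all $k$, because $E_1(y)=0$. Hence
either $y$ is constant in time, or it satisfies the hypotheses of
Lemma~\ref{lem:rigid} for one $x^j$ and has $G_i(y)=0$ for $i\ne j$. On these
trains
\[
E_2=\sum_jv(x^j)\,G_j-v
\]
is nonnegative. It vanishes exactly on the constant trains and on the
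translates of the $x^j$ and $1-x^j$. The constant trains are removed by
$E_3=1-\sum_jG_j$, which proves the first assertion. If all $u(x^j)$ have the
sign $e=\pm1$, the translates of the $1-x^j$ are then removed by
$E_4=\sum_j|u(x^j)|\,G_j-eu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imitate}]
Suppose that $\nu\in\cG_2$ has all its rates equal to $1/2$. Its image under
the flip has the same entropy and the same averages for all monomials of degree
at most two. By uniqueness in (\ref{var}), $\nu$ is flip invariant. So (a) or
(b) is necessary.

Conversely assume (a) or (b). In case (a), number the neurons so that
$|\mu[\omega_1(0)]-1/2|\ge\eps$. Put $V=2^{NL}$ and $q^*=\mu_L$, and let $\cA$
be the affine hull of $\cQ_L$.

We first approximate a point $q\in\cQ_L$ by a train of a given period $p$.
Write $q$ as a convex combination of at most $V$ vertices, with weights
$\lambda_i$ and periods $\ell_i\le V$. Concatenate
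$\lfloor\lambda_ip/\ell_i\rfloor$ periods of each, pad to length $p$ and
repeat. At least $p-V(V+L)\ge p-2V^2$ windows of length $L$ per period lie
inside one of the segments. Their block counts are dominated both by $pq$ and
by the block counts of a period of the new train. The block frequencies of this
train are thus within $4V^2/p$ of $q$ in $\ell^1$ norm. After one bin per
period is changed, they are within $6V^2/p$.

Let $e_1,\dots,e_M$ be an orthonormal basis of the directions of $\cA$. The
$2M$ points $q^*\pm\eps e_i/(2\sqrt V)$ lie in $\cQ_L$, within $\eps/2$ of
$q^*$ in $\ell^1$ norm. Their convex hull contains the Euclidean ball of $\cA$
with center $q^*$ and radius $\eps/(2V)$. Approximate them as above, using
distinct primes $p_j\ge24V^3/\eps$. By Chebyshev's estimates we can take
$p_j=O(V^3/\eps)$. Apply Lemma~\ref{lem:flip} to each train, and call the
results $x^j$ and their block frequencies $q^j$. Both before and after this
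change, the approximation error is at most $\eps/(4V)$, so the $\ell^1$
distance to $q^*$ is at most $3\eps/4$. Every block therefore occurs at least
$p_j\eps/4\ge2$ times per period. Thus Lemma~\ref{lem:flip} applies and the
$x^j$ are rigid. In case (a), all $\bar x^j_1-1/2$ have the same sign.
Comparing support functions shows that the convex hull of the $q^j$ contains
the closed ball $\cB\subset\cA$ with center $q^*$ and radius $\eps/(4V)$.

In case (a), take $E$ from the second part of Lemma~\ref{lem:ground}. In case
(b), take the flip invariant $E$, replace each $q^j$ by its average with its
flip, and replace $\cA$ and $\cB$ by their flip invariant parts. The convex
hull of the $q^j$ still contains $\cB$. In both cases put
$\Gamma=\sum_jq^jG_j$, which is a vector of pairwise potentials. Then
\begin{equation}\label{readout}
\nu[E]=0\quad\Longrightarrow\quad\nu_L=\nu[\Gamma],
\end{equation}
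provided, in case (b), that $\nu$ is flip invariant.

For $\beta>0$ and $q\in\cB$, maximize over $\cM$ the concave, upper
semicontinuous function
\begin{equation}\label{penal}
\nu\longmapsto\cS[\nu]-\beta\,\nu[E]-\beta\,\big|\nu[\Gamma]-q\big|^2 .
\end{equation}
Let $\nu$ be a maximizer. Differentiating along segments issued from $\nu$
shows that it solves (\ref{var}) for the potential
$-\beta E-2\beta(\nu[\Gamma]-q)\cdot\Gamma$. This potential is pairwise, with
range $O(V^4/\eps)$. By strict convexity of the square, two maximizers have the
same $\nu[\Gamma]$. They have the same potential and so they coincide. Call the
maximizer $\nu^{\beta,q}\in\cG_2$. By uniqueness and compactness it depends
continuously on $q$. In case (b), uniqueness also makes it flip invariant.

Write $q=\sum_jw_jq^j$ as a convex combination. The mixture of the orbits of
the $x^j$ with weights $w_j$ gives the value $0$ in (\ref{penal}). Hence
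\[
\nu^{\beta,q}[E]+\big|\nu^{\beta,q}[\Gamma]-q\big|^2\le\frac{N\log2}{\beta}.
\]
By (\ref{readout}) and compactness, $\nu_L^{\beta,q}-q\to0$ uniformly on $\cB$
as $\beta\to\infty$. For a large finite $\beta$, the continuous map
$q\mapsto q^*+q-\nu_L^{\beta,q}$ thus sends $\cB$ into itself. Brouwer's
theorem provides a fixed point, and there $\nu_L^{\beta,q}=q^*$.

Finally, up to translation there are at most $N^2R'$ nonconstant pairwise
monomials of range $R'$, and $\nu_L$ is a smooth function of their
coefficients. If $N^2R'<M$, the image of this function has measure zero in
$\cQ_L$.
\end{proof}

\medskip

The models just built are nearly frozen. Could a more careful choice of
couplings keep almost all the entropy of the chain? To rule this out, we show
that a system of nearly maximal entropy cannot have large couplings in many
directions. From here on we use spins $\pm1$, which does not change degrees.
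For a probability $\rho$ on $\{\pm1\}^n$, the \textit{deficit} $\delta(\rho)$
is $n\log2$ minus its entropy, that is, its divergence from the uniform law.
For a real matrix $B$ with singular values $s_i$, put
$\Phi(B)=\sum_i\min(s_i^2,1)$.

\begin{theorem}\label{thm:sing}
There is an absolute constant $C_0$ such that every probability of the form
$\rho(x,y)=a(x)\,b(y)\,e^{x^{\top}By}$ on $\{\pm1\}^n\times\{\pm1\}^{n'}$, with
arbitrary positive functions $a$ and $b$, satisfies
$\Phi(B)\le C_0\,\delta(\rho)$.
\end{theorem}

The two sides are of the same order when $B$ is diagonal and $a,b$ are
constant. Let $\|\cdot\|$ be the Frobenius norm. By the Eckart--Young theorem,
$\Phi(B)=\min_{B_0}(\operatorname{rank}B_0+\|B-B_0\|^2)$. So
Theorem~\ref{thm:sing} says that a small deficit forces $B$ to be the sum of a
matrix of low rank and a small matrix. The same formula gives
\begin{gather}
\Phi(B+B')\le2\Phi(B)+2\Phi(B'),\qquad
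\Phi(B)\le\sum_j\min(|B_j|^2,1),\label{phi1}\\
\Phi(B)\le4\Phi(BA)+4\|A-\Id\|^2,\label{phi2}
\end{gather}
where the $B_j$ are the columns of $B$ and $A$ is square. To see (\ref{phi2}),
split $A-\Id=A_0+A_1$ along its singular values, so that
$\operatorname{rank}A_0\le4\|A-\Id\|^2$ and $A_1$ has operator norm at most
$1/2$. Then $B=(BA-BA_0)(\Id+A_1)^{-1}$, and the last factor has operator norm
at most $2$.

We shall also use one consequence of the Gibbs variational inequality several
times. Let $T$ be a random set which, under a law $P_0$, contains each index
$i$ independently with probability at least $q$. Let $w_i\in[0,1]$. Then for
any other law $P$ on the same finite space,
\begin{equation}\label{thin}
K(P\|P_0)+\Ex_P\sum_{i\in T}w_i\;\ge\;-\log\Ex_{P_0}e^{-\sum_{i\in T}w_i}
\;\ge\;q\sum_i(1-e^{-w_i})\;\ge\;\frac q2\sum_iw_i .
\end{equation}

Let $X$ have a positive law $\alpha$ on $\{\pm1\}^n$, and reveal its
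coordinates in order. Put
\[
\gamma_i=\Ex[X_i|X_{<i}],\qquad \xi_i=X_i-\gamma_i,\qquad
\Delta_i=\tfrac12\big(\Ex[X|X_{<i},X_i=1]-\Ex[X|X_{<i},X_i=-1]\big).
\]
Then $X-\Ex X=\sum_i\xi_i\Delta_i$ is a sum of martingale differences. Call $i$
\textit{good} if $|\gamma_i|\le1/2$. The \textit{increment matrix} of $\alpha$
is the random matrix $A$ whose column $A_i$ equals $\Delta_i$ if $i$ is good
and $0$ otherwise. This column is a function of $X_{<i}$. Let $\clip(w)$ be the
point of $[-1,1]$ nearest to $w$, and let $f(w)=w\clip(w)=\min(w^2,|w|)$. The
second estimate below is a variant of Burkholder's weak-type bound for the
square function \cite{burkholder}.

\begin{lemma}\label{lem:incr}
One has $\Ex\|A-\Id\|^2\le11\,\delta(\alpha)$. For every vector $v$ and real
number $c$, one has $\Ex\min(|A^\top v|^2,1)\le14\,\Ex f(v\cdot X-c)$.
\end{lemma}

\begin{proof}
The chain rule and Pinsker's inequality give
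$\sum_i\Ex\gamma_i^2\le2\delta(\alpha)$. The expected number of indices that
are not good is thus at most $8\delta(\alpha)$. The vector $\Delta_i$ is the
$i$-th coordinate vector plus a vector $r_i$ supported on the later
coordinates. Since
\[
n\ge\Ex|X-\Ex X|^2=\sum_i\Ex(1-\gamma_i^2)(1+|r_i|^2),
\]
we get $\sum_i\Ex(1-\gamma_i^2)|r_i|^2\le2\delta(\alpha)$. The good columns
therefore contribute at most $8\delta(\alpha)/3$ to $\Ex\|A-\Id\|^2$, which
proves the first estimate.

Put $a_i=v\cdot A_i$ and $t_i=\clip(a_i)$. Let $\tau$ be the first $j$ with
$|\sum_{i\le j}t_i\xi_i|\ge1$, or $\tau=n$ if there is none, and let
$F=\sum_{i\le\tau}t_i\xi_i$. Then $\Ex F=0$ and $|F|\le3$. With
$w=v\cdot X-c$, orthogonality of martingale differences gives
\[
\Ex[Fw]=\Ex\sum_{i\le\tau}t_ia_i\xi_i^2\ge\Ex\sum_{i\le\tau}t_i^2\xi_i^2
=\Ex F^2\ge\frac34\,\Ex\sum_{i\le\tau}t_i^2 .
\]
On the other hand $Fw\le F^2/2+3f(w)$, as one sees by separating $|w|\le1$ from
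$|w|>1$. Hence $\Ex F^2\le6\,\Ex f(w)$. If $|F|<1$, then $\tau=n$ and
$\min(\sum_ia_i^2,1)\le\sum_{i\le\tau}t_i^2$. Consequently
\[
\Ex\min(|A^\top v|^2,1)\le P(|F|\ge1)+\Ex\sum_{i\le\tau}t_i^2
\le\frac73\,\Ex F^2\le14\,\Ex f(w).\qedhere
\]
\end{proof}

The next lemma says that two laws of nearly maximal entropy can be correlated
so as to gain more energy than they lose entropy, with no change in either
marginal. It is in the spirit of the Frankl--R\"odl theorem on intersections of
large families of sets \cite{frankl}. As in Marton's method \cite{marton}, the
coupling is built one coordinate at a time.

\begin{lemma}\label{lem:couple}
Let $\alpha,\alpha'$ be positive laws on $\{\pm1\}^n$ and $\{\pm1\}^{n'}$, with
$\alpha$ of mean zero, and let $B$ be an $n\times n'$ matrix. There is a
coupling $(X,Y)$ of $\alpha$ and $\alpha'$, with mutual information $I$, such
that
\[
\Phi(B)\le1440\,\big(\Ex[X^\top BY]-I+\delta(\alpha)+\delta(\alpha')\big).
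\]
\end{lemma}

\begin{proof}
Let $\gamma'_j,\Delta'_j,A'_j$ be the functions of the first $j-1$ coordinates
associated with $\alpha'$. Draw $X$ from $\alpha$, and then $Y_1,Y_2,\dots$ as
follows. Given $Y_{<j}$, put $v_j=BA'_j$ and choose $c_j$ so that
\[
\psi_j=\tfrac14\clip(v_j\cdot X-c_j)\quad\text{satisfies}\quad
\Ex[\psi_j|Y_{<j}]=0 .
\]
This is possible by the intermediate value theorem. If $j$ is not good, then
$v_j$, $c_j$ and $\psi_j$ vanish. Draw $Y_j$ with conditional mean
$\gamma'_j+\psi_j$ given $(X,Y_{<j})$. This mean lies in $(-1,1)$, so the joint
law is positive. Since $\Ex[Y_j|Y_{<j}]=\gamma'_j$, the law of $Y$ is
$\alpha'$.

Put $U=\sum_j\Ex f(v_j\cdot X-c_j)$. Using $\Ex X=0$ and
$Y-\Ex Y=\sum_j(Y_j-\gamma'_j)\Delta'_j$, we find
\[
\Ex[X^\top BY]=\sum_j\Ex[\psi_j\,X^\top B\Delta'_j]
=\sum_j\Ex[\psi_j\,(v_j\cdot X-c_j)]=U/4 .
\]
The chain rule, together with the bound of a divergence by the corresponding
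$\chi^2$, gives $I\le\sum_j\Ex[\psi_j^2/(1-\gamma_j'^2)]\le U/12$. Hence
$\Ex[X^\top BY]-I\ge U/6$.

Now condition on the whole of $Y$, which fixes all $v_j$ and $c_j$. Let $A$ be
the increment matrix of the conditional law of $X$. The average deficit of this
law is $\delta(\alpha)+I$. The columns of $A^\top BA'$ are the $A^\top v_j$, so
(\ref{phi1}) and Lemma~\ref{lem:incr} give $\Ex\,\Phi(A^\top BA')\le14U$.
Applying (\ref{phi2}) on the right and, after transposition, on the left,
\[
\Phi(B)\le16\,\Phi(A^\top BA')+16\|A-\Id\|^2+4\|A'-\Id\|^2 .
\]
Taking expectations gives
$\Phi(B)\le224U+176(\delta(\alpha)+U/12)+44\delta(\alpha')$, which is at most
$1440\,(U/6+\delta(\alpha)+\delta(\alpha'))$.
\end{proof}

Lemma~\ref{lem:couple} improves on an independent pair, whereas $X$ and $Y$ are
dependent under $\rho$. We restore independence by taking the sum and the
difference of two copies, a device familiar from correlation inequalities
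\cite{percus}.

\begin{proof}[Proof of Theorem~\ref{thm:sing}]
Write $\delta=\delta(\rho)$. Draw $Y$ from its marginal, and then $X,X'$
independently from $\rho(\cdot|Y)$. The triple $(X,X',Y)$ has deficit at most
$2\delta$. Let $\Sigma=(X+X')/2$ and $T=\{i:\Sigma_i=0\}$. Outside $T$ we have
$X=X'=\Sigma$, and on $T$ we have $X'=-X$. The law of the triple is
$a(X)a(X')$ times a function of $(\Sigma,Y)$. Given $\Sigma$, the variables
$X_T$ and $Y$ are therefore independent. Their laws $\alpha_\Sigma$ and
$\alpha'_\Sigma$ are positive, and $\alpha_\Sigma$ is symmetric under a global
change of sign. By the chain rule,
\begin{equation}\label{chain}
K_\Sigma+\Ex[\delta(\alpha_\Sigma)+\delta(\alpha'_\Sigma)]\le2\delta,
\end{equation}
where $K_\Sigma$ is the divergence of the law of $\Sigma$ from its law for a
uniform triple.

Let $B_T$ consist of the rows of $B$ indexed by $T$. For each $\Sigma$, replace
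the independent pair $(X_T,Y)$ by the coupling of Lemma~\ref{lem:couple} for
$B_T$. Let $g_\Sigma$ be the mean of $X_T^\top B_TY$ under this coupling and
$I_\Sigma$ its mutual information. The new law $\rho'$ of $(X,Y)$ has the same
two marginals as $\rho$, and the mean of $X^\top BY$ has increased by
$\Ex g_\Sigma$. By the form of $\rho$,
\[
0\le K(\rho'\|\rho)=\delta(\rho')-\delta-\Ex g_\Sigma .
\]
Moreover $\delta(\rho')$ is at most the deficit of the new triple, hence at
most $2\delta+\Ex I_\Sigma$. It follows that $\Ex[g_\Sigma-I_\Sigma]\le\delta$.
With (\ref{chain}) and Lemma~\ref{lem:couple}, this gives
$\Ex\,\Phi(B_T)\le4320\,\delta$.

It remains to pass from $B_T$ to $B$. Let $b_i^\top$ be the rows of $B$ and
$w_i=b_i^\top(\Id+B^\top B)^{-1}b_i\in[0,1]$. Then
$\sum_iw_i=\sum_is_i^2/(1+s_i^2)\ge\Phi(B)/2$. Since
$B_T^\top B_T\le B^\top B$ as quadratic forms, we also have
\[
\sum_{i\in T}w_i\le\sum_{i\in T}b_i^\top(\Id+B_T^\top B_T)^{-1}b_i\le\Phi(B_T).
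\]
For a uniform triple, $T$ contains each index independently with probability
$1/2$. So (\ref{thin}) yields
$\Phi(B)/8\le K_\Sigma+\Ex\,\Phi(B_T)\le4322\,\delta$.
\end{proof}

\medskip

How does a statement on pair couplings detect a term of degree three? Once one
of its spins is fixed, a triple interaction becomes a pair coupling whose sign
depends on that spin. A fixed pairwise matrix cannot cancel these couplings for
most choices of the signs. Degree four is reduced to degree three by a second
duplication.

\begin{lemma}\label{lem:core}
Let $d\in\{2,3\}$. Split $(d+1)n$ spins into $n$ groups of $d+1$, and let
$\chi_i$ be the product of the spins of group $i$. Let $\rho$ be proportional
to $\exp(Q+\sum_i\theta_i\chi_i)$, where $Q$ is any polynomial of degree at
most $d$. Then $\delta(\rho)\ge c\sum_i\min(\theta_i^2,1)$, with an absolute
constant $c\in(0,1]$.
\end{lemma}

\begin{proof}
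Put $t_i=\min(\theta_i^2,1)$. For $d=2$, write $\chi_i=x_iy_iz_i$, and let $B$
be the matrix of the coefficients of $x_iy_j$ in $Q$. Given $Z$, the law of
$(X,Y)$ has the form of Theorem~\ref{thm:sing} with the matrix
$B+\operatorname{diag}(\theta_iZ_i)$. Hence
$\Ex\,\Phi(B+\operatorname{diag}(\theta_iZ_i))\le C_0\delta(\rho)$. Let $Z'$ be
an independent copy of $Z$ and $T=\{i:Z_i\ne Z'_i\}$. Subtracting the two
matrices eliminates $B$, and (\ref{phi1}) gives
$\Ex\sum_{i\in T}t_i\le4C_0\delta(\rho)$. The pair $(Z,Z')$ has deficit at most
$2\delta(\rho)$. By (\ref{thin}), $\frac14\sum_it_i\le(2+4C_0)\delta(\rho)$.
This proves the case $d=2$, with a constant $c'\le1$.

For $d=3$, take two independent samples $W,W'$ of $\rho$, and put
$\Sigma=(W+W')/2$ and $U=(W-W')/2$. Let $T$ be the set of groups in which all
four spins of $W$ and $W'$ differ. Given $\Sigma$, the nonzero coordinates of
$U$ are spins, with a law proportional to $\rho(\Sigma+U)\rho(\Sigma-U)$. The
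logarithm of this weight is even in $U$, so it has no cubic terms. It equals
$2\sum_{i\in T}\theta_i\chi_i(U)$ plus a polynomial of degree at most two.
Condition further on all coordinates of $U$ except three in each group of $T$.
By the case $d=2$ and the chain rule, the deficit of $U$ given $\Sigma$ is at
least $c'\sum_{i\in T}t_i$. For uniform $W,W'$, each group belongs to $T$
independently with probability $1/16$. The chain rule and (\ref{thin}) give
$2\delta(\rho)\ge(c'/32)\sum_it_i$.
\end{proof}

We now replace the uniform law by a general product law, using auxiliary
variables that cancel local weights, as in \cite{edwards}. A \textit{face} of a
cube is the set obtained by fixing some of its spins.

\begin{lemma}\label{lem:cells}
Let $d\in\{2,3\}$. Split a finite set of spins into cells, and let $\pi_i$ be a
positive law on cell $i$. Suppose that $\pi_i\ge q>0$ at every point of a face
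$F_i$ of dimension $d+1$. Let $\theta_i$ be the coefficient of the product of
the $d+1$ free spins in the restriction of $\log\pi_i$ to $F_i$. If $\rho$ is
proportional to $e^Q$, with $Q$ of degree at most $d$ in all the spins, then
\[
K\Big(\rho\,\Big\|\bigotimes_i\pi_i\Big)\ge\frac{cq}2\sum_i\min(\theta_i^2,1).
\]
\end{lemma}

\begin{proof}
Given the configuration, mark the cells independently. Cell $i$ in state $s$ is
marked with probability $q/\pi_i(s)$ if $s\in F_i$, and is never marked
otherwise. Using this same rule under both laws leaves their divergence
unchanged. Now reveal the set $T$ of marked cells and the states of the
unmarked cells.

Under $\bigotimes_i\pi_i$, cells are marked independently with probability
$2^{d+1}q$, and the conditional law of the marked cells is uniform on
$\prod_{i\in T}F_i$. Under $\rho$, their conditional law is proportional to
$e^Q/\prod_{i\in T}\pi_i$ on the same set. This law has the form of
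Lemma~\ref{lem:core}, with coefficients $-\theta_i$. Its deficit is thus at
least $c\sum_{i\in T}\min(\theta_i^2,1)$. The chain rule and (\ref{thin})
conclude.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $\cH$ be the canonical potential of $\mu$, and let $m_l$ be a canonical
monomial of degree $r>d$. For trains with finitely many spikes, put
$H(\omega)=\sum_t\cH(\omega_t^{t+D})$. No other canonical monomial is a
translate of $m_l$, so the coefficient of $m_l$ in $H$ is $h_l$. Restrict $H$
to trains that are silent outside the $r$ variables of $m_l$, and pass to
spins. The product of all $r$ spins then has coefficient $2^{-r}h_l$. This
number is an average, over the values of $r-d-1$ of the spins, of plus or minus
the coefficient $\theta$ of the product of the other $d+1$. We fix these values
so that $|\theta|\ge2^{-r}|h_l|$. This defines a face $F$ of dimension $d+1$ in
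the set of blocks on the times $[-D,2D]$, the blocks being silent outside the
variables of $m_l$.

Let $\nu\in\cG_d$ have memory $D'$. In an interval of length $L$, place
$n=L/(R+3D)-O(1)$ cells of $R+2D$ bins, separated by gaps of $D$ bins, leaving
at least $\max(D,D')$ bins at each end. Condition on all the bins of the
interval outside the cells. Under $\nu$, the joint law of the cells is
proportional to $e^Q$ with $Q$ of degree at most $d$. Under $\mu$, the cells
are independent. The conditional probability of any state of a cell is at least
a product of $R+3D$ transition probabilities, hence at least $\kappa^{4R}$.
Every window of length $R$ that contains a free spin of $F$ lies inside the
cell. On $F$, the logarithm of the conditional probability is therefore $H$
plus a constant. Lemma~\ref{lem:cells} applies for every value of the
conditioning, with all $\theta_i=\theta$. Using the chain rule and letting
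$L\to\infty$, we obtain
\begin{equation}\label{explicit}
\cK(\nu\|\mu)\ge\frac{c\,\kappa^{4R}}{8R}\,\min\big(4^{-r}h_l^2,\,1\big).
\end{equation}
The canonical coefficients are linear in $\phi$, and $|\phi|\le\log(1/\kappa)$.
They are thus bounded in terms of $N$, $R$ and $\kappa$. Since $r\le NR$, the
lower bound in (\ref{gap}) follows.

For the upper bound, let $h$ be the vector of canonical coefficients, let $h'$
be obtained from it by deleting the terms of degree above $d$, and let $\nu$ be
the Gibbs distribution of $h'$. By (\ref{var}) and (\ref{rate}),
\[
\cK(\nu\|\mu)=\cP(h)-\cP(h')-\nabla\cP(h')\cdot(h-h').
\]
The Hessian of $\cP$ is bounded on bounded sets, so this is at most
$C_1\eta_d^2$.
\end{proof}

\medskip

To illustrate these results, take a logistic network with one step of memory.
Given the past, the neurons fire independently, and neuron $i$ fires with
probability $\psi'(b_i+\sum_jW_{ij}\omega_j(t-1))$, where
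$\psi(u)=\log(1+e^u)$. Suppose that three neurons project with weight $w\ne0$
onto a fourth one of bias $b$, and that there are no other synapses. The
canonical coefficient of a simultaneous spike of the three input neurons is
\[
h=-\big[\psi(b+3w)-3\psi(b+2w)+3\psi(b+w)-\psi(b)\big].
\]
Assume that $b$ and $b+3w$ are negative. Then $h\ne0$, because $\psi'''>0$ on
the negative axis, and the fourth neuron has a rate below $1/2$. For every
$L\geq 2$, some pairwise model on the same four neurons reproduces exactly all
blocks of length $L$. Every such model has an entropy rate smaller than that of
the network by at least $c_1h^2$, whatever its range.

The loss adds up over a population, even if the model couples its parts and
uses hidden neurons. Let $\mu^{\otimes n}$ describe $n$ independent copies of a
chain with $\eta_d>0$, where $d\in\{2,3\}$. Let $\nu$ be the law of the visible
neurons in a model of degree $d$ with $N'$ additional hidden neurons. In the
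proof of (\ref{explicit}), treat the cells of different copies as distinct
cells, and condition also on the hidden spikes in the interval. This
conditioning does not raise the degree of $Q$. It increases the average
divergence by the mutual information between hidden and visible spikes, which
is at most $N'\log2$ per bin. Therefore
\[
\cK(\nu\|\mu^{\otimes n})\ge n\,c_1\eta_d^2-N'\log2,
\]
where $c_1$ is the constant for a single copy. An error that vanishes per
neuron requires a number of hidden neurons proportional to the size of the
population.

Two cases are not covered. For a single neuron, pairwise models are invariant
under time reversal, so Theorem~\ref{thm:imitate} fails as stated, and we have
not determined which block statistics they produce. For $d\ge4$ we do not know
whether Theorem~\ref{thm:gap} holds. The duplication in Lemma~\ref{lem:core}
cancels the cubic terms of a model but leaves its quartic terms.

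For spike train analysis, Theorem~\ref{thm:imitate} shows that, apart from the
stated exceptions, statistics gathered in a fixed window cannot establish the
presence of higher-order interactions unless something is assumed about the
competing pairwise models, for instance on their memory or their entropy.
Theorem~\ref{thm:gap} shows that, once entropy is taken into account, the
criterion proposed in \cite{cc13} is the right one: up to constants, the
canonical coefficients of degree above two measure the distance of a Markov
chain from all pairwise models at once.

\end{document}
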